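# The Trade-Off between Rounds, Message Length and College Size in Kullback–Leibler Merging

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that $n$ experts hold closed convex sets of probability functions on $J$ atoms and wish to merge them by minimizing the mean Kullback–Leibler divergence. We determine how close to the minimum they can get, in the worst case, after $k$ rounds of arbitrary randomized messages of $b$ bits. Write $n=J^{\nu}$ and $b=\exp(J^{\beta})$. Assume that $2\le n\le J$, $1\le k\le\sqrt J$, $J^3\le b\le e^J$ and that all probabilities in the experts' sets are at least $e^{-J}$. For the linear entropy operator, the optimal error is
$$\min\Big\{\nu,\ \frac{\nu}{(k+1)\nu+\beta},\ \frac{1-\beta}{k+1-\beta}\Big\}\log J+O(\log\log J).$$
For the social entropy operator with $n\ge\log^2J$, it is $\frac{1-\beta}{k+1}\log J+O(\log\log J)$. In particular, for the former operator, fixed $k$, $n\ge J^{1/(k+1)}$ and $\beta=o(1)$, iterated averaging of projections is asymptotically optimal among all forms of deliberation, including the leading constant. We also prove bounds for many rounds and for two experts. All lower bounds hold for jointly consistent experts.

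**Keywords:** Kullback–Leibler divergence; probabilistic merging; pooling operator; averaging projective procedure; communication complexity; multi-expert reasoning

## 1. Background

### 1.1. Introduction

In probabilistic merging, the knowledge of an expert is a closed convex set of probability functions, and a college of experts looks for a probability function close to all of its sets. The two directions of the Kullback–Leibler divergence give two measures of closeness. They define the linear entropy operator and the social entropy operator [2,3].

These definitions presuppose that somebody can inspect all of the sets. A convex set, however, may be much too complicated to be told to anybody. Adamčík [1] describes a chairman who only asks the experts for projections and pools the answers. He shows that one such exchange cannot guarantee a point common to the sets, even when there is one. Building on Matúš [4] and on Csiszár and Tusnády [5], he also shows that repeated exchanges converge to the merged set. The speed of convergence is left open there.

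A rate for that procedure follows from a standard argument (Lemma 2). It does not tell us whether exchanging projections is a good way to deliberate. The experts could instead announce constraints, answer many hypothetical questions at once or use a code designed for the purpose. We therefore ask:

- How well can a college merge its knowledge in $k$ rounds if the experts may say anything at all, subject only to the length of their messages?

Theorems 2 and 3 give the two formulas in the abstract, under the assumptions listed there. When the number $k$ of rounds is fixed, the college is large and the messages have length $\exp(J^{o(1)})$, both reduce to $(1+o(1))\log J/(k+1)$, where $J$ is the number of atoms. For longer messages the two operators behave differently, and the optimal deliberations combine projections with guessing. Theorems 4 and 5 treat errors of constant size and smaller.

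The closest lower bounds that we know concern first-order oracles. Dragomir, Taylor, d'Aspremont and Bolte [7] proved that the $1/k$ rate of the Bregman gradient method [6] cannot be improved in general, using a specially constructed divergence. Aguirre and Ostrovskii [8] ruled out acceleration for functions that are smooth relative to the entropy. Such results do not restrict a party that knows its whole input and chooses what to say about it. Trade-offs between rounds and communication are known for convex hulls in the plane [9] and for low-dimensional linear programs [10]. They concern the growth of the input size or of the precision in a fixed dimension.

Our lower bounds use the established technique of pointer jumping and round elimination [11–14]. What we add is a way of placing the pointers in convex sets that loses nothing in the leading term, together with deliberations that attain the resulting bounds.

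### 1.2. Projections and Pooling

Let $\mathbb D^J$ be the set of positive probability functions on $J$ atoms, and let $\mathbf o$ be the uniform one. For a set $A$ of atoms, $\mathbf w(A)=\sum_{j\in A}w_j$. Logarithms are natural, and $\mathrm{KL}(\mathbf w\|\mathbf v)=\sum_jw_j\log(w_j/v_j)$, with the usual conventions for zeros.

A *college* is a list $W_1,\dots,W_n$ of nonempty closed convex subsets of
$$\mathbb D^J_0=\{\mathbf w\in\mathbb D^J:\ w_j\ge e^{-J}\text{ for all }j\}.$$
The bound $e^{-J}$ serves only to let probability functions be transmitted in finitely many bits. A college is *consistent* if $\bigcap_iW_i\neq\emptyset$. For a probability function $\mathbf v$, put:
$$G(\mathbf v)=\frac1n\sum_{i=1}^n\min_{\mathbf w\in W_i}\mathrm{KL}(\mathbf w\|\mathbf v),\qquad \hat G(\mathbf v)=\frac1n\sum_{i=1}^n\min_{\mathbf w\in W_i}\mathrm{KL}(\mathbf v\|\mathbf w).$$
The linear entropy operator returns the minimizers of $G$, and the social entropy operator returns those of $\hat G$. For a consistent college, both minima are zero.

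For $\mathbf v\in\mathbb D^J$, the inner minima are attained at the *projections* and the *conjugated projections* of $\mathbf v$, respectively. Let $F(\mathbf v)$ be the arithmetic mean ($\mathbf{LinOp}$) of the projections. Let $\hat F(\mathbf v)$ be the normalized geometric mean ($\mathbf{LogOp}$) of the conjugated projections. The minimizers of $G$ and $\hat G$ exist, are positive and are exactly the fixed points of $F$ and $\hat F$, respectively ([1], Theorems 9 and 11–13).

We use the joint convexity of KL and four known relations between positive probability functions ([1], Theorems 1, 8, 2 and 4). If $\mathbf x\in W_i$ and $\mathbf w$ is the projection of $\mathbf v$ into $W_i$, then:
$$\mathrm{KL}(\mathbf x\|\mathbf w)+\mathrm{KL}(\mathbf w\|\mathbf v)\le \mathrm{KL}(\mathbf x\|\mathbf v).\tag{1}$$
If $\mathbf w$ is instead the conjugated projection, then for every $\mathbf u$:
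$$\mathrm{KL}(\mathbf u\|\mathbf w)\le \mathrm{KL}(\mathbf u\|\mathbf x)+\mathrm{KL}(\mathbf u\|\mathbf v).\tag{2}$$
If $\mathbf w=\mathbf{LinOp}(\mathbf w^{(1)},\dots,\mathbf w^{(n)})$ and $\hat{\mathbf w}=\mathbf{LogOp}(\mathbf w^{(1)},\dots,\mathbf w^{(n)})$, then:
$$\frac1n\sum_i\mathrm{KL}(\mathbf w^{(i)}\|\mathbf v)=\frac1n\sum_i\mathrm{KL}(\mathbf w^{(i)}\|\mathbf w)+\mathrm{KL}(\mathbf w\|\mathbf v),\tag{3}$$
$$\frac1n\sum_i\mathrm{KL}(\mathbf v\|\mathbf w^{(i)})=\mathrm{KL}(\mathbf v\|\hat{\mathbf w})-\log\sum_j\prod_i(w^{(i)}_j)^{1/n}.\tag{4}$$

We also record some elementary inequalities.

**Lemma 1.** *Let $\mathbf w,\mathbf v$ be probability functions.*

*(a) If $A_1,\dots,A_p$ are disjoint, then $\mathrm{KL}(\mathbf w\|\mathbf v)\ge\sum_l\mathbf w(A_l)\log\frac1{\mathbf v(A_l)}-\log(p+1)$.*

*(b) If $\mathbf w(A)\ge m>0$, then $\mathrm{KL}(\mathbf w\|\mathbf v)\ge m\log\frac{m}{e\,\mathbf v(A)}$.*

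*(c) For every $A$, $\mathrm{KL}(\mathbf w\|\mathbf v)\ge\big(\sqrt{\mathbf w(A)}-\sqrt{\mathbf v(A)}\big)^2$.*

**Proof.** Grouping atoms does not increase KL. This gives (a), since the entropy of a distribution on $p+1$ cells is at most $\log(p+1)$.

With $x=\mathbf w(A)$ and $y=\mathbf v(A)$, it also gives $\mathrm{KL}(\mathbf w\|\mathbf v)\ge x\log(x/y)-x+y$, because the same expression for the complement of $A$ is nonnegative. This implies (b) when the right-hand side of (b) is positive, and otherwise (b) is trivial. For (c), use $\log(x/y)\ge2(1-\sqrt{y/x})$. □

### 1.3. Deliberations

A *$(k,b)$-deliberation* consists of $k$ rounds. In each round, all experts simultaneously write $b$ bits each on a public board. The message of expert $i$ is an arbitrary function of $W_i$, of the earlier rounds and of public and private coins. At the end, a chairman who sees only the board and the public coins announces a probability function $\mathbf v$. There is no limit on computation. Questions from the chairman need not be written down, as everybody can work them out.

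Define:
$$\mathcal E=\inf_{\text{deliberations}}\ \sup_{\text{colleges}}\ \mathrm E\big[G(\mathbf v)-\min G\big],$$
where the expectation is over the coins. Define $\hat{\mathcal E}$ in the same way from $\hat G$.

Throughout, $J$ is larger than an absolute constant, and:
$$2\le n\le J,\qquad 1\le k\le\sqrt J,\qquad J^3\le b\le e^J.\tag{5}$$
All constants in $O(\cdot)$ are absolute. We write:
$$\Lambda=\log J,\qquad \nu=\frac{\log n}{\Lambda},\qquad \beta=\frac{\log\log b}{\Lambda},$$
so that $(1-\beta)\Lambda=\log(J/\log b)$. Finally, let:
$$\kappa=\max_{0\le\lambda\le1}\ \min\Big\{\lambda\nu,\ \frac{\lambda(1-\beta)}k,\ \frac{1-\lambda\beta}{k+1}\Big\}.\tag{6}$$
The first two terms are nondecreasing in $\lambda$, and the third is decreasing. Thus, with $a=\min\{\nu,(1-\beta)/k\}$, the maximum is attained at $\lambda=1/\max\{1,(k+1)a+\beta\}$, and for this $\lambda$:
$$\kappa=\lambda a,\qquad (k+1)\kappa\le1-\lambda\beta.\tag{7}$$
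Since $a/((k+1)a+\beta)$ increases with $a$, it follows that:
$$\kappa=\min\Big\{\nu,\ \frac{\nu}{(k+1)\nu+\beta},\ \frac{1-\beta}{k+1-\beta}\Big\}.$$

## 2. Projections and Guessing Combined

### 2.1. Iterative Processes

To *report* a number means to round it up to a multiple of $1/J$ and write it on the board. Every number reported below has absolute value at most $2J$, so this takes $O(\Lambda)$ bits. To report $\mathbf w\in\mathbb D^J_0$ means to report every $\log w_j$. The board then shows a vector $\tilde{\mathbf w}$ with $\mathbf w\le\tilde{\mathbf w}\le e^{1/J}\mathbf w$ in every coordinate.

In a *run* of $F$ from $\mathbf v^{[0]}$, the experts report their projections of $\mathbf v^{[t-1]}$ in round $t$, and $\mathbf v^{[t]}$ is the normalized arithmetic mean of the reports. A run of $\hat F$ uses conjugated projections and the normalized geometric mean. In the respective cases:
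$$\mathbf v^{[t]}\ge e^{-1/J}F(\mathbf v^{[t-1]}),\qquad \mathbf v^{[t]}\ge e^{-1/J}\hat F(\mathbf v^{[t-1]}).\tag{8}$$

The next lemma is the usual telescoping argument (*cf.* [5,6]), with rounding taken into account.

**Lemma 2.** *(a) If $\mathbf u$ minimizes $G$, then a run of $F$ satisfies, for all $t\ge0$:*
$$G(\mathbf v^{[t]})\le G(\mathbf u)+\frac{\mathrm{KL}(\mathbf u\|\mathbf v^{[0]})}{t+1}+\frac{t+1}J.$$
*(b) After $k$ rounds of a run of $\hat F$, the chairman knows numbers $c_t\ge\hat G(\mathbf v^{[t]})$, $1\le t\le k$, such that for every minimizer $\mathbf u$ of $\hat G$:*
$$\min_tc_t\le\hat G(\mathbf u)+\frac{\mathrm{KL}(\mathbf u\|\mathbf v^{[0]})}{k}+\frac2J.$$

**Proof.** (a) Let $\mathbf u^{(i)}$ and $\mathbf w^{(i)}$ be the projections of $\mathbf u$ and of some $\mathbf v\in\mathbb D^J$. The mean of the $\mathbf u^{(i)}$ is $\mathbf u$. By (3), (1) and joint convexity:
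$$G(\mathbf u)+\mathrm{KL}(\mathbf u\|\mathbf v)=\frac1n\sum_i\mathrm{KL}(\mathbf u^{(i)}\|\mathbf v)\ge G(\mathbf v)+\frac1n\sum_i\mathrm{KL}(\mathbf u^{(i)}\|\mathbf w^{(i)})\ge G(\mathbf v)+\mathrm{KL}(\mathbf u\|F(\mathbf v)).$$
Summing this over $\mathbf v=\mathbf v^{[0]},\dots,\mathbf v^{[t]}$ and using (8), we get:
$$\sum_{l=0}^t\big(G(\mathbf v^{[l]})-G(\mathbf u)\big)\le\mathrm{KL}(\mathbf u\|\mathbf v^{[0]})+t/J.$$
Equation (3) also gives $G(F(\mathbf v))\le G(\mathbf v)$. Hence $G(\mathbf v^{[t]})\le G(\mathbf v^{[l]})+t/J$ for $l\le t$, and (a) follows.

(b) Let $\mathbf w^{(i)}$ be the conjugated projections of $\mathbf v^{[t-1]}$, and put:
$$c_t=\frac1J-\log\sum_j\prod_i(\tilde w^{(i)}_j)^{1/n}.$$
By the definition of $\mathbf v^{[t]}$, we have $\hat G(\mathbf v^{[t]})\le\frac1n\sum_i\mathrm{KL}(\mathbf v^{[t]}\|\mathbf w^{(i)})\le c_t$. By (8), (4) and (2):
$$c_t+\mathrm{KL}(\mathbf u\|\mathbf v^{[t]})-\frac2J\le\frac1n\sum_i\mathrm{KL}(\mathbf u\|\mathbf w^{(i)})\le\hat G(\mathbf u)+\mathrm{KL}(\mathbf u\|\mathbf v^{[t-1]}).$$
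Now sum over $t$. □

### 2.2. Guessing the Heavy Atoms

Long messages allow many runs to take place at once. We start one run from every empirical distribution of a certain size. The idea of enumerating such distributions is familiar from the computation of approximate equilibria [15].

Let $s=\lfloor(\log b)/\Lambda\rfloor-2$. By (5), $1\le s\le J$ and $s\ge(\log b)/(4\Lambda)$, so:
$$\log s\ge\beta\Lambda-\log(4\Lambda).\tag{9}$$
Let $\Gamma$ be the set of probability functions whose coordinates are multiples of $1/s$, zeros being allowed. Then $|\Gamma|\le J^s\le b/J^2$. One message therefore has room for a bounded number of reports for every $\mathbf g\in\Gamma$.

**Lemma 3.** *Let $\mathbf u\in\mathbb D^J$. Call an atom $j$ light if $u_j<1/s$, and heavy otherwise. Let $\lambda$ be the $\mathbf u$-probability of the light atoms, and let $\chi=\sum_{j\ \mathrm{light}}u_j\log\frac1{su_j}\ge0$. Then:*

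*(a) $\mathrm{KL}(\mathbf u\|\mathbf o)\le\Lambda-\lambda\log s$.*

*(b) There is $\mathbf g\in\Gamma$ whose support contains all heavy atoms, such that $u_j\le2g_j$ on this support and*
$$\mathrm{KL}\big(\mathbf u\,\big\|\,\tfrac12(\mathbf g+\mathbf o)\big)\le\log4+\lambda\log(J/s)-\chi.$$

*(c) For every college, there is $\mathbf g'\in\Gamma$ with $\hat G(\mathbf g')\le\hat G(\mathbf u)+\log2+\chi$.*

**Proof.** For (a), bound $Ju_j$ by $J$ on heavy atoms and by $J/s$ on light ones.

For (b), take any $\mathbf g\in\Gamma$ with $g_j\ge\lfloor su_j\rfloor/s$ for all $j$. A heavy atom has $g_j\ge u_j/2$, and a light atom in the support has $g_j\ge1/s>u_j$. The ratio of $\mathbf u$ to $\frac12(\mathbf g+\mathbf o)$ is at most $4$ on heavy atoms and at most $2(J/s)(su_j)$ on light ones. This gives the inequality.

For (c), let $\mathbf g'$ be the empirical distribution of $s$ independent samples from $\mathbf u$. Jensen's inequality, with the weights $g'_j/u_j$ of mean one, gives:
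$$\mathrm E\Big[g'_j\log\frac{g'_j}{u_j}\Big]\le u_j\log\frac{\mathrm E[(g'_j)^2]}{u_j^2}\le u_j\log\Big(1+\frac1{su_j}\Big).$$
Thus $\mathrm E\,\mathrm{KL}(\mathbf g'\|\mathbf u)\le\log2+\chi$. For every $\mathbf w\in\mathbb D^J$, we have $\mathrm E\,\mathrm{KL}(\mathbf g'\|\mathbf w)=\mathrm E\,\mathrm{KL}(\mathbf g'\|\mathbf u)+\mathrm{KL}(\mathbf u\|\mathbf w)$. Averaging over the conjugated projections $\mathbf w$ of $\mathbf u$ shows that the inequality in (c) holds in expectation, and hence for some $\mathbf g'$. □

**Theorem 1.** *Under (5):*
$$\mathcal E\le\kappa\Lambda+O(\log\Lambda),\qquad \mathcal E\le\frac{(1-\beta)\Lambda+O(\log\Lambda)}{k},\qquad \hat{\mathcal E}\le\frac{(1-\beta)\Lambda+O(\log\Lambda)}{k+1}.$$
*These bounds are attained by deterministic deliberations.*

**Proof.** Let $\mathbf u$ minimize $G$, and let $\lambda$ be as in Lemma 3. The college prepares three candidates in parallel. None of them requires the knowledge of $\mathbf u$ or $\lambda$.

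*First candidate.* Run $F$ from $\mathbf o$, and take $\mathbf v^{[k]}$. By Lemmas 2(a) and 3(a), its error is at most:
$$\frac{\Lambda-\lambda\log s}{k+1}+\frac{k+1}J.\tag{10}$$

*Second candidate.* For every $\mathbf g\in\Gamma$, run $F$ from $\frac12(\mathbf g+\mathbf o)$ for $k-1$ rounds. In round $k$, each expert reports his term of $G(\mathbf v^{[k-1]})$ for every run. The chairman selects the point with the least reported mean. By Lemmas 2(a) and 3(b), its error is at most:
$$\frac{\log4+\lambda\log(J/s)}{k}+\frac{k+1}J.\tag{11}$$

*Third candidate.* For $\mathbf g\in\Gamma$, define:
$$\varphi_{\mathbf g}(\mathbf w)=\sum_{j:\,g_j>0}w_j\log\frac{w_j}{g_j}+\sum_{j:\,g_j=0}w_j\log n.$$
In the first round, for every $\mathbf g$, expert $i$ reports a minimizer $\mathbf w^{(i)}$ of $\varphi_{\mathbf g}$ on $W_i$ and the minimal value. The chairman selects the $\mathbf g$ with the least reported mean value. He forms $\mathbf v=\frac12(\mathbf g+\bar{\mathbf w})$, where $\bar{\mathbf w}$ is the normalized mean of the minimizers reported for this $\mathbf g$. Since $\bar{\mathbf w}\ge e^{-1/J}\mathbf w^{(i)}/n$, we have:
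$$\mathrm{KL}(\mathbf w^{(i)}\|\mathbf v)\le\varphi_{\mathbf g}(\mathbf w^{(i)})+\log2+1/J.$$
On the other hand, for the $\mathbf g$ of Lemma 3(b) and the projections $\mathbf u^{(i)}$ of $\mathbf u$:
$$\frac1n\sum_i\varphi_{\mathbf g}(\mathbf u^{(i)})\le\sum_{j:\,g_j>0}\Big[\frac1n\sum_iu^{(i)}_j\log\frac{u^{(i)}_j}{u_j}\Big]+\log2+\lambda\log n.$$
The bracket is nonnegative for every atom $j$, by convexity, and its sum over all atoms is $G(\mathbf u)$. The error of this candidate is therefore at most:
$$\lambda\log n+\log4+2/J.\tag{12}$$

The chairman announces the mean of the three candidates. It is at least one third of each of them in every coordinate, so its error exceeds the least of (10)–(12) by at most $\log3$. By (9) and (6), this proves the first bound. The second bound follows from (11) alone, since $(k+1)/J\le2/k$.

For the third bound, let $\mathbf u$ minimize $\hat G$, and let $\chi$ be as in Lemma 3. For every $\mathbf g\in\Gamma$, run $\hat F$ from $\frac12(\mathbf g+\mathbf o)$ for $k$ rounds. In addition, let every expert report his term of $\hat G(\mathbf g)$. The chairman now knows an upper bound for $\hat G$ at every $\mathbf g$ and at the points $\mathbf v^{[1]},\dots,\mathbf v^{[k]}$ of every run. He announces the point with the least bound. By Lemmas 2(b) and 3, the error is at most:
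$$\min\Big\{\log2+\chi,\ \frac{\log4+\log(J/s)-\chi}k\Big\}+\frac2J\le\frac{\log8+\log(J/s)}{k+1}+\frac2J.$$
Now apply (9). □

## 3. Optimality

### 3.1. Hidden Paths

We shall construct consistent colleges whose common point is described by a sequence of $k$ pointers followed by a secret. Each expert has partial information about each pointer, and he cannot tell which part of his knowledge concerns the true sequence.

Let $Z$ be a finite abelian group with subgroups $Z_1,\dots,Z_n$ of the same order $N$. Let $\Sigma$ be a finite set of *secrets*. A *table* of depth $0$ is an element of $\Sigma$. A table of depth $k$ for expert $i$ is a pair $T=(c,(T^y)_{y\in Z})$, where $c$ is a coset of $Z_i$ and every $T^y$ is a table of depth $k-1$ for expert $i$.

A *path* $z=(z_1,\dots,z_k)\in Z^k$ is *compatible* with $T$ if $z_1\in c$ and $(z_2,\dots,z_k)$ is compatible with $T^{z_1}$. The secret at its end is $T(z)=T^{z_1}(z_2,\dots,z_k)$. In depth $0$, the empty path is compatible with every table, and its secret is that table.

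We define a distribution $\mu_k$ of a true path $z^*$, a true secret $\sigma^*$ and tables $T_1,\dots,T_n$. Under $\mu_0$, the secret $\sigma^*$ is uniform and every $T_i$ equals $\sigma^*$. For $k\ge1$, proceed as follows.

1. Draw $z_1^*$ uniformly from $Z$. Independently, draw $((z_2^*,\dots,z_k^*),\sigma^*,Y_1,\dots,Y_n)$ from $\mu_{k-1}$.
2. Give $T_i$ the coset $c_i=z_1^*+Z_i$, and put $T_i^{z_1^*}=Y_i$.
3. Draw all remaining $T_i^y$ independently and uniformly.

Then $z^*$ is compatible with every $T_i$, and $T_i(z^*)=\sigma^*$. By induction, each $T_i$ taken alone is uniformly distributed. More precisely, for fixed $i$, the subtables $T_i^y$ are uniform, mutually independent and jointly independent of $z_1^*$.

The following is an information-theoretic round elimination argument in the manner of [12–14].

**Lemma 4.** *Let $k\ge0$, and let $f(z,\mathbf v,\sigma)\in[0,1]$ have mean at most $\alpha$ over $\sigma\in\Sigma$, for all $z$ and $\mathbf v$. Suppose that experts holding tables drawn from $\mu_k$ conduct a $(k,b)$-deliberation with result $\mathbf v$. Then:*
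$$\mathrm E\,f(z^*,\mathbf v,\sigma^*)\le\alpha+kn\sqrt{b/N}.$$

**Proof.** We use induction on $k$. For $k=0$, the result $\mathbf v$ is independent of $\sigma^*$.

Let $k\ge1$. By conditioning on the coins, we may assume that the deliberation is deterministic. The first message $M_i$ of expert $i$ is then a function of $T_i$. Given $c_i$, the pointer $z_1^*$ is uniform on $c_i$ and independent of $T_i$. Since the subtables are independent, the mutual information satisfies:
$$I(M_i;Y_i\mid z_1^*)=\sum_c\Pr[c_i=c]\ \frac1N\sum_{y\in c}I(M_i;T_i^y\mid c_i=c)\le\frac{b\log2}N.\tag{13}$$

Given $z^*,\sigma^*,Y_1,\dots,Y_n$, the tables are independent, and the law of $T_i$ depends only on $(z_1^*,Y_i)$. We can therefore generate the whole experiment in the following order.

1. Draw $z^*,\sigma^*,Y_1,\dots,Y_n$.
2. Independently for each $i$, draw $M_i$ from its law given $(z_1^*,Y_i)$.
3. Independently for each $i$, draw $T_i$ from its law given $(z_1^*,Y_i,M_i)$.
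4. Conduct rounds $2,\dots,k$, with $M_1,\dots,M_n$ on the board.

Modify the second step by drawing $M_i$ from its law given $z_1^*$ only. If the condition in the third step then has probability zero, let $T_i$ be a fixed table. By (13) and the inequalities of Pinsker and Jensen, the modification changes the law of the experiment by at most $n\sqrt{b/N}$ in total variation.

In the modified experiment, $(z_1^*,M_1,\dots,M_n)$ is independent of the sample from $\mu_{k-1}$. Fix its value. An expert who holds $Y_i$ can perform the third step with private coins, so the last two steps form a $(k-1,b)$-deliberation on $\mu_{k-1}$. The induction hypothesis, applied to $f$ with $z_1^*$ fixed, completes the proof. □

Pointers will be represented by words of an error-correcting code. The usual random construction is sufficient.

**Lemma 5.** *Let $H$ be a vector space over $\mathbb F_2$ with $Q\ge4$ elements, and let $L\ge rQ$. There is a linear map $\mathbb F_2^r\to H^L$ under which the image of every nonzero vector has fewer than $3L/Q$ zero entries. In particular, the map is injective.*

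**Proof.** Choose the map uniformly at random. For a fixed nonzero vector, the number $X$ of zero entries is binomial with parameters $L$ and $1/Q$. Hence $\mathrm E\,e^X\le e^{(e-1)L/Q}$, and $\Pr[X\ge3L/Q]\le e^{-L/Q}\le e^{-r}$. There are fewer than $2^r$ nonzero vectors. □

All four constructions below use the same setting. We put:
$$r=\lceil3\log_2b\rceil\le5\log b.$$
We choose a vector space $V$ over $\mathbb F_2$, subspaces $H_1,\dots,H_n$ of a common order $Q\ge4$ and a length $L\ge rQ$. We let $Z_i\subseteq H_i^L$ be the image of the map from Lemma 5, and $Z=Z_1+\dots+Z_n$. A pointer is thus a function from $[L]=\{1,\dots,L\}$ to $V$, and we write $z(x)=(z_1(x),\dots,z_k(x))$. This setting has two properties.

**(H1)** The last term in Lemma 4 is at most $1/J$ for every depth up to $J$. This is because $N\ge b^3$ and $b\ge J^3$.

**(H2)** Let $z\ne z^*$ be compatible with $T_i$, and let $t$ be the first index with $z_t\ne z^*_t$. Then $z^*_t(x)-z_t(x)\in H_i\setminus\{0\}$ for all but at most a fraction $3/Q$ of $x\in[L]$. This is because $z_t$ and $z_t^*$ lie in the same coset of $Z_i$.

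For tuples $y,y'$ over $V$, let $\partial(y,y')$ be the first nonzero entry of $y-y'$, and let $\partial(y,y)=0$.

The common points that we construct will at first have zero coordinates. For such $\mathbf u$, we put $u^\circ_j=(1-Je^{-J})u_j+e^{-J}$. Then $\mathbf u^\circ\in\mathbb D^J_0$ and $\mathbf u^\circ\ge(1-Je^{-J})\mathbf u$, and the probability of any event changes by at most $Je^{-J}$.

### 3.2. Deliberation Theorems

For the linear entropy operator, the subspaces $H_i$ are lines. The mass $\lambda$ from (6) carries the pointers, and the remaining mass lies on a single secret atom.

**Theorem 2** (Deliberation Theorem for the Linear Entropy Operator)**.** *Under (5):*
$$\mathcal E=\min\Big\{\nu,\ \frac{\nu}{(k+1)\nu+\beta},\ \frac{1-\beta}{k+1-\beta}\Big\}\log J+O(\log\log J).$$
*The lower bound holds already for consistent colleges of polytopes.*

**Proof.** The upper bound is in Theorem 1.

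*Parameters.* Take $a$ and $\lambda>0$ as in (7), and put $\rho=a\Lambda$. Thus $e^\rho\le n$, $k\rho\le(1-\beta)\Lambda$ and $\lambda\rho=\kappa\Lambda$. Let $q$ be the power of two with $\Lambda\le q<2\Lambda$, and let $d=\lfloor\rho/\log q\rfloor-2$. If $d<1$, then $\kappa\Lambda=O(\log\Lambda)$ and there is nothing to prove.

Let $V=\mathbb F_q^d$. It has $\ell\ge q^{d-1}\ge e^\rho q^{-4}$ one-dimensional subspaces. Assign them to the experts as evenly as possible, and call the one assigned to expert $i$ by $H_i$. A nonzero vector then belongs to $H_i$ for at most a fraction
$$\theta=\frac1\ell+\frac1n\le2q^4e^{-\rho}$$
of the experts. Put $Q=q$, $L=rq$ and $\Sigma=\Sigma_1\times\Sigma_2$, where:
$$|\Sigma_1|=\lceil J^{1-\beta}e^{-k\rho}\rceil,\qquad|\Sigma_2|=\lfloor J/2\rfloor.$$
Since $J^{1-\beta}e^{-k\rho}\ge1$ and $r\le5J^\beta$, we have $L|V|^k|\Sigma_1|\le10Jq^{1-2k}\le J/2$. We may therefore regard $[L]\times V^k\times\Sigma_1$ and $\Sigma_2$ as disjoint sets of atoms.

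*The college.* Define the events:
$$P_i(z)=\{(x,y,\tau):\ \partial(y,z(x))\in H_i\setminus\{0\}\},\qquad S(z,\tau)=\{(x,z(x),\tau):\ x\in[L]\}.\tag{14}$$
Draw the tables from $\mu_k$. Let $W_i$ consist of those $\mathbf w\in\mathbb D_0^J$ that satisfy, for every path $z$ compatible with $T_i$ and for $(\sigma_1,\sigma_2)=T_i(z)$:
$$\begin{aligned}\mathbf w(P_i(z))+\mathbf w(S(z,\sigma_1))&\ge\lambda(1-4/q),\\ (1-\lambda)\,\mathbf w(P_i(z))+\lambda\, w_{\sigma_2}&\ge\lambda(1-\lambda)(1-4/q).\end{aligned}\tag{15}$$
The polytope $W_i$ is determined by $T_i$, so Lemma 4 applies to any deliberation of this college.

Let $\mathbf u$ spread the mass $\lambda$ uniformly over $S(z^*,\sigma_1^*)$ and put the mass $1-\lambda$ on $\sigma_2^*$. For $z=z^*$, the left-hand sides of (15) at $\mathbf u$ are $\lambda$ and $\lambda(1-\lambda)$. For any other compatible path, (H2) gives $\mathbf u(P_i(z))\ge\lambda(1-3/q)$. Since $\mathbf u^\circ\ge(1-1/q)\mathbf u$, the point $\mathbf u^\circ$ lies in every $W_i$. The college is consistent, and $\min G=0$.

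*The error.* Let $\mathbf v$ be the result of a deliberation. We may assume that it is positive, as otherwise $G(\mathbf v)=\infty$. Write $P_i=P_i(z^*)$ and $S=S(z^*,\sigma_1^*)$.

For fixed $z$, the events $S(z,\tau)$ are disjoint. Lemma 4 and (H1) therefore give $\mathrm E\,\mathbf v(S)\le2/|\Sigma_1|$, and likewise $\mathrm E\,v_{\sigma_2^*}\le2/|\Sigma_2|$. By Markov's inequality, with probability at least $1-2/q$:
$$\mathbf v(S)\le\frac{2q}{|\Sigma_1|},\qquad v_{\sigma_2^*}\le\frac{2q}{|\Sigma_2|}.\tag{16}$$
Moreover, $\frac1n\sum_i\mathbf v(P_i)\le\theta$ always holds. Hence $\mathbf v(P_i)\le q\theta$ for at least a fraction $1-1/q$ of the experts.

Assume (16), and consider such an expert $i$ and any $\mathbf w\in W_i$. Put $p=\mathbf w(P_i)/\lambda$ and $p'=\max\{0,\,1-4/q-p\}$. By (15), $\mathbf w(S)\ge\lambda p'$ and $w_{\sigma_2^*}\ge(1-\lambda)p'$. The events $P_i$, $S$ and $\{\sigma_2^*\}$ are disjoint, so Lemma 1(a) gives:
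$$\mathrm{KL}(\mathbf w\|\mathbf v)\ge p\Big[\lambda\log\frac1{\mathbf v(P_i)}\Big]+p'\Big[\lambda\log\frac1{\mathbf v(S)}+(1-\lambda)\log\frac1{v_{\sigma_2^*}}\Big]-\log4.$$
Both brackets are nonnegative. The first is at least $\lambda\rho-O(\log\Lambda)=\kappa\Lambda-O(\log\Lambda)$. By (16) and (7), the second is at least:
$$\lambda\big((1-\beta)\Lambda-k\rho\big)+(1-\lambda)\Lambda-O(\log\Lambda)=(1-\lambda\beta-k\kappa)\Lambda-O(\log\Lambda)\ge\kappa\Lambda-O(\log\Lambda).$$
Since $p+p'\ge1-4/q$ and $\kappa\Lambda\le q$, we obtain $\mathrm{KL}(\mathbf w\|\mathbf v)\ge\kappa\Lambda-O(\log\Lambda)$.

The exceptional experts and outcomes contribute nonnegative terms and have total weight at most $3/q$. Therefore $\mathrm E\,G(\mathbf v)\ge\kappa\Lambda-O(\log\Lambda)$ for the random college. The same bound then holds for some fixed college. □

For the opposite direction of the divergence, we replace lines by hyperplanes.

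**Theorem 3** (Deliberation Theorem for the Social Entropy Operator)**.** *Assume (5), and let $\rho=\frac{1-\beta}{k+1}\log J$. Then:*
$$\Big(1-\frac5{\sqrt n}\Big)\rho-O(\log\log J)\le\hat{\mathcal E}\le\rho+O(\log\log J).$$
*In particular, $\hat{\mathcal E}=\rho+O(\log\log J)$ if $n\ge\log^2J$. The lower bound holds already for consistent colleges of polytopes.*

**Proof.** The upper bound is in Theorem 1. Let $q$ be the least power of two with $\log q\ge\max\{2\log\Lambda,\ \rho/\sqrt n\}$, and let $d=\lfloor\rho/\log q\rfloor-1$. Note that:
$$\log q\le\rho/\sqrt n+O(\log\Lambda).\tag{17}$$
If $d<2$, then $\rho<3\log q$, and the lower bound is trivial by (17). Assume that $d\ge2$.

Let $V=\mathbb F_q^d$. Assign elements $\xi_i\in\mathbb F_q$ to the experts as evenly as possible, and put:
$$H_i=\{y\in V:\ y_1+y_2\xi_i+\dots+y_d\xi_i^{d-1}=0\},\qquad Q=q^{d-1}.$$
A nonzero polynomial of degree less than $d$ has fewer than $d$ roots. Since $d\le\min\{\Lambda,\sqrt n\}$, a nonzero vector belongs to $H_i$ for at most a fraction
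$$\theta=\frac dq+\frac dn\le\frac1\Lambda+\frac1{\sqrt n}$$
of the experts. Let $L=rQ$ and $|\Sigma|=q$. Then $L|V|^k|\Sigma|=rq^{d(k+1)}\le5Jq^{-(k+1)}\le J$, so we may regard $[L]\times V^k\times\Sigma$ as a set of atoms.

Define $P_i(z)$ and $S(z,\tau)$ by (14). Let $W_i$ consist of those $\mathbf w\in\mathbb D^J_0$ that satisfy
$$\mathbf w\big(P_i(z)\cup S(z,T_i(z))\big)\ge1-4/Q$$
for every $z$ compatible with $T_i$. Let $\mathbf u$ be uniform on $S=S(z^*,\sigma^*)$. By (H2), it gives each of these events a probability of at least $1-3/Q$. As $Q\le J$, the point $\mathbf u^\circ$ lies in every $W_i$.

Let $B_i$ be the complement of $P_i(z^*)\cup S$ in the set of all $J$ atoms. Every $\mathbf w\in W_i$ has $\mathbf w(B_i)\le4/Q$, so Lemma 1(a) gives:
$$\mathrm{KL}(\mathbf v\|\mathbf w)\ge\mathbf v(B_i)\log(Q/4)-\log2.$$
For every $\mathbf v$, we have $\frac1n\sum_i\mathbf v(B_i)\ge1-\theta-\mathbf v(S)$. If $\mathbf v$ is the result of a deliberation, Lemma 4 and (H1) give $\mathrm E\,\mathbf v(S)\le1/q+1/J\le1/\Lambda$. Therefore:
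$$\mathrm E\,\hat G(\mathbf v)\ge\Big(1-\frac2\Lambda-\frac1{\sqrt n}\Big)\log(Q/4)-\log2.$$
Finally, $\rho-4\log q\le\log(Q/4)\le\rho\le\Lambda$, and the theorem follows from (17). □

**Example 1.** *Consider one round with messages of about $\exp(\sqrt J)$ bits and about $J^\nu$ experts, where $0<\nu\le1$ is fixed. As $J\to\infty$, the ratio $\mathcal E/\log J$ tends to $\nu$ if $\nu\le\frac14$, to $\frac{2\nu}{4\nu+1}$ if $\frac14\le\nu\le\frac12$, and to $\frac13$ if $\nu\ge\frac12$. All three terms in Theorem 2 are thus needed. The ratio $\hat{\mathcal E}/\log J$ tends to $\frac14$ for every such $\nu$. Which operator is harder therefore depends on the size of the college.*

### 3.3. Many Rounds

The remainders in Theorems 2 and 3 absorb the main terms once $k$ reaches the order of $\log J/\log\log J$. To go further, we place the pointers side by side instead of nesting them.

**Theorem 4.** *Assume (5) and $n\ge J/\log b$. Then:*
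$$\frac{\log(J/\log b)-2\log(k+1)-O(\log\log J)}{k+1}\le\mathcal E\le\frac{\log(J/\log b)+O(\log\log J)}{k}.$$
*The lower bound holds already for consistent colleges of polytopes.*

**Proof.** The upper bound is in Theorem 1. Let $q$ be the power of two with $\Lambda\le q<2\Lambda$, and put $Q=q$, $L=rq$ and $|\Sigma|=\lfloor J/2\rfloor$. Let $d$ be the largest integer with $kLq^d\le J/2$. If $d<1$, then $J/\log b<10kq^2$ and the lower bound is trivial. Otherwise, let $V=\mathbb F_q^d$, and assign its $\ell\ge q^{d-1}\ge J/(10kq^3\log b)$ lines evenly to the experts as the $H_i$.

Regard $[k]\times[L]\times V$ and $\Sigma$ as disjoint sets of atoms. Put $m=(1-4/q)/(k+1)$ and:
$$A_i(z)=\{(t,x,y):\ y-z_t(x)\in H_i\setminus\{0\}\}\cup\{T_i(z)\}.$$
Let $W_i$ consist of those $\mathbf w\in\mathbb D^J_0$ with $\mathbf w(A_i(z))\ge m$ for every $z$ compatible with $T_i$.

Let $\mathbf u$ put the mass $1/(k+1)$ on $\sigma^*$, and for each $t$, let it spread the same mass uniformly over $\{(t,x,z^*_t(x)):x\in[L]\}$. The constraint for $z^*$ is met by the mass on $\sigma^*$. By (H2), the constraint for any other compatible path is met by the mass at the first index $t$ where that path differs from $z^*$. Thus $\mathbf u^\circ$ lies in every $W_i$.

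If $\mathbf v$ is the result of a deliberation, then by the choice of the lines, Lemma 4 and (H1):
$$\mathrm E\,\frac1n\sum_i\mathbf v(A_i(z^*))\le\frac1\ell+\frac1n+\frac1{|\Sigma|}+\frac1J=O\Big(\frac{kq^3\log b}{J}\Big).$$
Lemma 1(b) and Jensen's inequality now give:
$$\mathrm E\,G(\mathbf v)\ge m\big(\log(J/\log b)-2\log(k+1)-O(\log\Lambda)\big).$$
Since $q\ge\Lambda$, the factor $1-4/q$ in $m$ costs at most a constant in the numerator. □

Fix $\varepsilon>0$, and suppose that $\beta$ stays bounded away from one and that $J/\log b\le n\le J$. By Theorem 4, the least number of rounds for which $\mathcal E\le\varepsilon$ is, as $J\to\infty$:
$$(1+o(1))\,\frac{\log(J/\log b)}{\varepsilon}.$$
For small $\varepsilon$, the same order of magnitude is needed already by two experts, for both operators.

**Theorem 5.** *There are absolute constants $c,D_0>0$ with the following property. Assume (5) with $n=2$, and suppose that $D=J/\log b\ge D_0$ and $k\le D^{1/5}$. Then $\mathcal E$ and $\hat{\mathcal E}$ are both at least $c\min\{1,(\log D)/k\}$, already for consistent pairs of polytopes.*

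**Proof.** Let $V=H_1\oplus H_2$ with $|H_1|=|H_2|=Q=64$. Put $h=\lfloor(\log_2D)/120\rfloor\ge1$, so that $|V|^h\le D^{1/10}$. Put $K=\lceil k/h\rceil$ and $k'=Kh$. Then $k\le k'\le2D^{1/5}$, and it suffices to consider $k'$ rounds and paths of length $k'$. We cut a path $z$ into $K$ consecutive blocks $z^1,\dots,z^K$ of length $h$.

Let $R$ be a vector space over $\mathbb F_2$ with $64K\le|R|<128K$, and let $L=2rk'|R|$. The space $Z^{k'}$ has dimension $2rk'$. By Lemma 5, we can encode its elements by words in $R^L$ so that distinct words agree in less than a fraction $3/|R|$ of the positions. Let $\gamma_l(z)$ be the word that encodes $(z^1,\dots,z^{l-1},0,\dots,0)$.

The set $[K]\times[L]\times R\times V^h$ has $O(rk'K^3D^{1/10})=O(JD^{-1/10})$ elements, which is at most $J/2$ if $D_0$ is large. We regard it and a set $\Sigma$ of size $\lfloor J/2\rfloor$ as disjoint sets of atoms. Put $m=1/(K+1)$ and:
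$$P(z)=\{(l,x,\gamma_l(z)(x),y):\ \partial(y,z^l(x))\in H_1\setminus\{0\}\}.$$
Define $W_1,W_2\subseteq\mathbb D^J_0$ by:
$$\begin{aligned}W_1:&\quad\mathbf w(P(z)\cup\{T_1(z)\})\ge0.9\,m&&\text{for all $z$ compatible with }T_1,\\ W_2:&\quad\mathbf w(P(z))\le0.1\,m&&\text{for all $z$ compatible with }T_2.\end{aligned}$$

Let $\mathbf u$ put the mass $m$ on $\sigma^*$. For each $l$, let it spread the mass $m$ uniformly over:
$$U_l=\{(l,x,\gamma_l(z^*)(x),(z^*)^l(x)):\ x\in[L]\}.$$
Then $\mathbf u(P(z^*))=0$, and both constraints for $z^*$ hold. Now let $z$ first differ from $z^*$ in block $l$, so that $\gamma_l(z)=\gamma_l(z^*)$.

- If $z$ is compatible with $T_1$, then by (H2), $P(z)$ contains at least a fraction $61/64$ of $U_l$. Thus $\mathbf u(P(z))\ge61m/64$.
- If $z$ is compatible with $T_2$, then $P(z)$ misses $U_1,\dots,U_{l-1}$. It contains at most a fraction $3/64$ of $U_l$, by (H2) and $H_1\cap H_2=\{0\}$. For $l'>l$, it contains at most a fraction $3/(64K)$ of $U_{l'}$, because $\gamma_{l'}(z)\ne\gamma_{l'}(z^*)$. Thus $\mathbf u(P(z))\le6m/64$.

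All constraints hold with a margin of at least $m/200>Je^{-J}$. Hence $\mathbf u^\circ\in W_1\cap W_2$.

Let $\mathbf v$ be the result of a deliberation. By Lemma 4 and (H1), $\mathrm E\,v_{\sigma^*}\le4/J$. Thus $v_{\sigma^*}\le0.1\,m$ with probability at least $1/2$. In that case, either $\mathbf v(P(z^*))\ge0.4\,m$ or $\mathbf v(P(z^*)\cup\{\sigma^*\})\le0.5\,m$.

Take $i=2$ in the former case and $i=1$ in the latter. By Lemma 1(c), both $\mathrm{KL}(\mathbf w\|\mathbf v)$ and $\mathrm{KL}(\mathbf v\|\mathbf w)$ are at least $m/20$ for all $\mathbf w\in W_i$. Hence $\mathrm E\,G(\mathbf v)$ and $\mathrm E\,\hat G(\mathbf v)$ are at least $m/80$. Finally, $m\ge\frac13\min\{1,h/k\}$. □

## 4. Applications

### 4.1. Relationship to Averaging Projective Procedures

The procedures in [1] exchange exact real vectors, which a bound on the number of bits does not cover directly. Our lower bounds nevertheless apply to them.

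In a *projective deliberation of width $p$*, the chairman sends each expert at most $p$ strictly convex functions on $\mathbb D^J$ in each of $k$ rounds. He receives their exact minimizers on the expert's set. The functions may differ between experts. They and the final announcement may depend in any way on coins and on the answers from earlier rounds. Every iterated averaging projective procedure of [1], with any divergence and any pooling operator, has width one.

**Theorem 6.** *The lower bounds in Theorems 2–5 hold, under the respective assumptions with $b=pJ^3$, for projective deliberations of width $p$.*

**Proof.** In each construction, $W_i$ is the intersection of $\mathbb D^J_0$ with finitely many half-spaces. Each half-space is named by a path, a secret and at most one further bit. A path of length $t$ takes $tL\log_2|V|$ bits, which is at most $J$ by the count of the atoms in the construction. A name therefore takes at most $2J$ bits.

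Let $\mathbf w$ minimize a strictly convex function $\psi$ on $W_i$. The convex set $C=\{\mathbf x\in\mathbb D_0^J:\psi(\mathbf x)<\psi(\mathbf w)\}$ and the half-spaces have no common point. By Helly's theorem in dimension $J-1$, some at most $J$ of these sets have no common point. One of them is $C$, because $\mathbf w$ lies in all of the half-spaces. Thus $\mathbf w$ is the unique minimizer of $\psi$ on the intersection of $\mathbb D_0^J$ with at most $J-1$ half-spaces.

The expert can write the names of these half-spaces in $2J^2$ bits, and everybody then recovers $\mathbf w$ exactly. On our colleges, a projective deliberation is therefore simulated by a $(k,b)$-deliberation of experts who hold the tables. The proofs of the lower bounds apply to every such deliberation. □

An obdurate merging operator in the sense of [1] is a projective deliberation with $k=p=1$. Theorem 5 of [1] says that it must sometimes miss the intersection of a consistent college. Theorems 2 and 6 above measure this failure: for every obdurate operator, some consistent college of $\lceil\sqrt J\rceil$ experts has
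$$G(\mathbf v)\ge\tfrac12\log J-O(\log\log J).$$

More generally, let $k$ be fixed and $J^{1/(k+1)}\le n\le J$. By Lemma 2(a), the run of $F$ from the uniform probability function has error at most $\log J/(k+1)+o(1)$, with messages of $O(J\log J)$ bits. By Theorems 2 and 6, no other divergence or pooling operator improves the leading constant in the worst case. Neither does any other use of $\exp(J^{o(1)})$ bits per message.

### 4.2. Limitations and Open Questions

Our bounds are worst-case bounds on the value of $G$ or $\hat G$. They do not address the distance to a particular minimizer, such as the most entropic one selected by the social entropy process [3]. The hard colleges also have very many constraints. This is unavoidable, since an expert whose whole knowledge fits into one message can disclose it in the first round.

Two leading constants remain undetermined. One is that for a bounded number of experts. The other is that for the social entropy operator when $k$ is of the order $\log J/\log\log J$ or larger.
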